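# Two Storage Units Can Defeat Any Look-Ahead Window: Limits of Real-Time Pricing with Exact Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether exact forecasts and a long look-ahead window remove the uplifts caused by rolling-window dispatch of energy storage resources (ESRs). The setting is a single bus without ramping limits. With two ESRs, they need not. For every window length $W\ge5$, we construct markets in which every uniform price leaves a total lost opportunity cost (LOC) per interval above a constant independent of $W$. In one market the LOC is at least the whole value of storage. In another, temporal locational marginal pricing (TLMP) runs a deficit that grows linearly in time. Both failures disappear if there is one ESR, or if no charging bid exceeds any generation offer, provided non-unique multipliers are suitably selected. The TLMP deficit is then bounded, and an average of advisory prices has long-run LOC of order $1/W$ per interval, with an asymptotically sharp constant. Under the same bid condition, the worst-case rate of locational marginal pricing (LMP) with $M\le W$ lossless ESRs of bounded total capacity and bounded bids is of order $M/W$.

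## I. Introduction

A real-time market with storage is cleared by optimizing over a window of $W$ intervals, implementing the first interval, and moving the window forward. Chen, Tong and Guo [1] showed that pricing such a dispatch is difficult. When two ESRs with different bids are marginal together and stay away from their state-of-charge (SOC) limits afterwards, no uniform price gives both of them zero LOC. Their discriminative price, TLMP, always gives zero LOC. It also left the operator with a surplus in most of their simulations.

These results do not say how large the unavoidable LOC is, or whether the operator can afford TLMP. Both difficulties vanish if the entire horizon is cleared at once with exact forecasts. One might therefore expect them to fade as forecasts improve and the window grows.

We give the operator exact forecasts inside its window. Does the LOC per interval tend to zero as $W$ grows? Does TLMP pay for itself? In the worst case, the answers change between one ESR and two.

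### A. Related Work

The impossibility theorems in [1], [2], [4] establish that LOC is positive. Yu, Liu and Chen [5] characterize when a uniform price avoids interval-by-interval bid cost recovery for storage. Pricing rules that reduce uplifts appear in [6]–[8]. In [3], TLMP is shown to be revenue adequate for one-shot dispatch, and it is noted that this can fail with rolling windows. We know of no bounds in this literature that determine how LOC or the TLMP deficit scales with $W$.

Receding-horizon control is known to fail at arbitrarily long horizons in other models. Müller and Grüne [9] give a three-state system in which the controller waits forever in order to end its window in a favorable phase; see also [10]. Our examples produce this kind of postponement in a convex single-bus market, through competition between two ESRs. Lin, Liu, Wierman and Andrew [11] show, for data centers with switching costs, that look-ahead helps receding-horizon control with homogeneous servers but can fail with heterogeneous ones. Their remedy averages staggered plans. We borrow that averaging for prices and leave the dispatch unchanged.

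Forecast horizons for storage are studied in [12], [13]. Our upper bounds use classical tools for parametric optimization: submodularity [14], the attenuation of perturbations in network flows [15], and translation submodularity [16].

### B. Summary of Contributions

The main contribution is a set of lower bounds with two ESRs that do not weaken as $W$ grows. The dispatch can leave both units idle forever, although one unit alone would be used profitably (Theorem 1). A constant LOC rate can occur for any two constant linear bids with positive spreads, including identical bids (Theorem 2). TLMP can lose money at a constant rate even when every bid in the market is constant (Theorem 3).

We then show that these examples need two ESRs, and need bids that are not *one-sided* in the sense of Section V (Theorems 4 and 5). The table gives worst-case long-run amounts per interval, for lossless ESRs with bounded bids and bounded total capacity. The upper bounds use the multiplier selection of Theorem 4.

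| Fleet | LOC, best uniform price | LOC, LMP | TLMP deficit |
|---|---|---|---|
| One ESR | $\Theta(1/W)$ | $\Theta(1/W)$ | $0$ |
| $M\le W$ ESRs, one-sided bids | $\Theta(1/W)$ | $\Theta(M/W)$ | $0$ |
| Two ESRs, general bids | $\Omega(1)$ | $\Omega(1)$ | $\Omega(1)$ |

## II. Dispatch and Pricing Models

We use the model of [1] with exact forecasts and no ramping limits. There are $N$ generators and $M$ ESRs. Settlement covers $\mathscr H=\{1,\dots,T\}$, and data are given through interval $T+W-1$.

A decision $x=(g^G,g^D,g^C)$ lists generation, discharging and charging, each between zero and its limit. Its bid-in cost, net injection and SOC increments are
$$c_\tau(x)=\sum_n f^G_{n\tau}(g^G_n)+\sum_i\big(f^D_{i\tau}(g^D_i)-f^C_{i\tau}(g^C_i)\big),$$
$$p(x)=\sum_n g_n^G+\sum_i(g_i^D-g_i^C),\qquad \sigma_i(x)=\xi_i^Cg_i^C-g_i^D/\xi_i^D .$$
The curves $f^G,f^D$ are convex and $f^C$ is concave. All are differentiable and vanish at zero. The efficiencies $\xi_i^C,\xi_i^D$ lie in $(0,1]$, and an ESR is *lossless* if both equal one. Marginal generation bids lie in $[\underline\lambda,\bar\lambda]$. Generators can accommodate any ESR action:
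$$\sum_i\bar g_i^D<d_\tau<\sum_n\bar g_n^G-\sum_i\bar g_i^C. \tag{1}$$

At time $t$, starting from the realized SOC $E_{t-1}=E^*_{t-1}$, the operator solves the following problem over $\mathscr H_t=\{t,\dots,t+W-1\}$:
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{\tau\in\mathscr H_t}c_\tau(x_\tau)\\ \lambda_\tau:\quad&p(x_\tau)=d_\tau,\\ \phi_{i\tau}:\quad&E_{i(\tau-1)}+\sigma_i(x_\tau)=E_{i\tau},\qquad 0\le E_{i\tau}\le\bar E_i.\end{aligned}\tag{2}$$
As in [1], simultaneous charging and discharging is not explicitly excluded. It never occurs in our examples.

Write $(x^t,E^t)$ for the optimal plan and $(\lambda^t,\phi^t)$ for its multipliers. The realized dispatch is $x_t^*=x_t^t$, with $E^*_t=E^t_t$. The rolling-window LMP (R-LMP) is $\lambda_t^t$. The rolling-window TLMP (R-TLMP) settles demand and generators at $\lambda^t_t$. It settles ESR $i$ at $\lambda_t^t-\phi_{it}^t/\xi_i^D$ for discharging and at $\lambda_t^t-\xi_i^C\phi^t_{it}$ for charging.

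A *self-schedule* satisfies all individual constraints over $\mathscr H$, but need not balance demand. For a uniform price $\pi\in\mathbb R^T$, the total LOC of generators and ESRs is
$$\mathrm{LOC}(\pi)=\sum_{t\in\mathscr H} c_t(x_t^*)-\min_{\text{self-schedules}}\sum_{t\in\mathscr H}\big[c_t(x_t)+\pi_t(d_t-p(x_t))\big]. \tag{3}$$
This is the duality gap of [17]. It is convex in $\pi$, and every feasible dispatch $x$ gives
$$\mathrm{LOC}(\pi)\ge\sum_{t\in\mathscr H}\big[c_t(x_t^*)-c_t(x_t)\big]. \tag{4}$$
Inequality (4) holds even for prices chosen in hindsight. We count the generators' LOC too, whereas Theorem 1 of [1] concerns the ESRs alone.

A *constant linear bid* $(b_i,a_i)$ means $f^C_{it}(g)=b_ig$ and $f^D_{it}(g)=a_ig$. Its *spread* is $s_i=a_i-b_i$.

## III. Dispatch-Following Incentives with Two ESRs

### A. Loss of the entire value of storage

The *value of storage*, $V_T$, is the least cost over $\mathscr H$ with all ESRs idle, minus the least cost when they may be used.

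**Theorem 1 (Uniform pricing and the value of storage).** *There is a market with two generators having time-varying linear bids, and two lossless unit-size ESRs having constant linear bids, with the following property. For every $W\ge3$ there is a demand sequence under which the rolling-window dispatch is unique and never operates either ESR. For every $T$ and every uniform price,*
$$\mathrm{LOC}(\pi)\ge V_T\ge\lfloor T/3\rfloor .$$
*Removing the second ESR lowers the cost of the rolling-window dispatch by at least $\lfloor T/3\rfloor-1$.*

The proof is in Appendix B. One ESR is empty and has a low bid. The other is full and has a high bid. Each window assigns the arbitrage work to the unit that can start later, and the next window hands it to the other unit. Section VI traces the first steps.

### B. Arbitrary storage bids

Theorem 1 uses very different bids. Restricting the two ESRs to similar bids does not remove the problem.

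**Theorem 2 (Uniform pricing under any two bids).** *Take any two constant linear bids with spreads at least $s>0$. There are two lossless ESRs with these bids and energy capacities $2$ and $3$, and two generators with time-varying, possibly negative, linear bids, with the following property. For every $W\ge4$ there is a demand sequence under which the rolling-window dispatch is unique and, for every $T$ and every uniform price,*
$$\mathrm{LOC}(\pi)\ge\tfrac s2\lfloor T/5\rfloor .$$

The proof is in Appendix C. Here one ESR charges quickly and the other discharges quickly. Using them fully requires transfers of energy between them, and the dispatch postpones these transfers forever.

## IV. Revenue Adequacy under TLMP

R-TLMP has zero LOC in these markets, by Theorem 3 of [1]. The next result shows that this guarantee cannot be extended to revenue adequacy. It also shows that a constant LOC rate does not require time-varying bids.

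**Theorem 3 (Deficit of R-TLMP).** *For every $W\ge5$ and $T$, there is a market with two lossless ESRs of energy capacities $2$ and $1$, and $O(T+W)$ generators, in which all bids are linear, constant and in $[0,10]$. The rolling-window dispatch is unique, and:*

1. *every uniform price has $\mathrm{LOC}(\pi)\ge2\lfloor T/5\rfloor$;*
2. *for every choice of multipliers, R-TLMP leaves the operator a deficit of at least $\lfloor T/5\rfloor-5$.*

*Part 2 holds for every settlement that applies R-LMP to demand and generators and covers the ESRs' bid-in costs over $\mathscr H$.*

The proof is in Appendix D. An ESR repeatedly buys expensive energy for a peak at the far end of the window. The next window reveals a cheaper way to serve that peak, and the energy is sold at a loss. No forecast is ever wrong.

## V. Conditions under Which Look-Ahead Helps

With $y^+=\max(y,0)$, define
$$\Phi_i^+=\xi_i^D\max_t\big(\bar\lambda-(f^D_{it})'(0)\big)^+,\qquad \Phi_i^-=\frac1{\xi_i^C}\max_t\big((f^C_{it})'(0)-\underline\lambda\big)^+,$$
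$$\Phi_i=\max(\Phi_i^+,\Phi_i^-),\qquad S=\sum_i\bar E_i\Phi_i .$$
The number $\Phi_i$ will bound the SOC price of ESR $i$, so $S$ is the worth of one filling of the fleet at these bounds.

Call the bids *one-sided* if all $\Phi_i^-=0$ or all $\Phi_i^+=0$. The first alternative says that no charging bid exceeds $\underline\lambda$.

Define the *averaged advisory price*
$$\bar\pi_t=\frac1W\sum_{k=0}^{W-1}\lambda_t^{\max(t-k,\,1)} .$$
It is uniform, and it is known at time $t$.

**Theorem 4 (One ESR or one-sided bids).** *In the model of Section II, suppose that $M=1$ or that the bids are one-sided. Whichever optimal plans the operator uses, multipliers of (2) can be selected in real time so that:*

1. *the deficit under R-TLMP is at most $S$;*
2. $\mathrm{LOC}(\bar\pi)\le\big(1+\frac{T-1}{W}\big)S$;
3. *if the ESRs are lossless,* $\mathrm{LOC}(\text{R-LMP})\le\big(2+\frac TW\big)\big(\sum_i\bar E_i\big)\big(\sum_i\Phi_i\big)$.

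The proof is in Appendix E. No selection is needed when the multipliers are unique. The key fact is that, under these hypotheses, each advisory SOC price moves only away from zero as the window advances. Its total revision is therefore at most $\Phi_i$.

**Theorem 5 (Sharpness).** *There are markets with lossless ESRs and one-sided linear bids, possibly time-varying, with the following properties.*

1. *For any $M,W\ge1$ and $\varepsilon\in(0,\frac12)$, there is one with $S>0$ in which every uniform price has $\mathrm{LOC}(\pi)\ge(1-2\varepsilon)S\lfloor T/(W+1)\rfloor$.*
2. *For any $M,W\ge2$, there is one with $\sum_i\bar E_i\le2$ and all $\Phi_i\le6$ in which R-LMP is unique and*
$$\mathrm{LOC}(\text{R-LMP})\ge\min\{M-1,\lfloor W/2\rfloor\}\,\lfloor T/(2W)\rfloor .$$

The proof is in Appendix F. By part 1, the long-run guarantee of $\bar\pi$ is within a factor $1+1/W$ of the best possible for uniform prices, even those set in hindsight. By part 2, R-LMP can be worse by a factor of order $\min(M,W)$.

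## VI. Case Study

We trace the market of Theorem 1 with $W=3$. A base generator has one spare unit in odd intervals, and a peaker supplies one unit in even intervals. Let the base generator bid $0.9,0.7,0.5$ in intervals $1,3,5$. Let the peaker bid $3.2,3.4$ in intervals $2,4$. A storage cycle costs $1$. The empty ESR $A$ can charge and then discharge. The full ESR $B$ can discharge and then recharge.

| Window | Saving from the cycle starting now | Saving from the cycle starting next |
|---|---|---|
| $\{1,2,3\}$ | $A$: $1.3$ | $B$: $1.5$ |
| $\{2,3,4\}$ | $B$: $1.5$ | $A$: $1.7$ |
| $\{3,4,5\}$ | $A$: $1.7$ | $B$: $1.9$ |

The two cycles in each row compete for the middle interval. The later cycle always wins, so no cycle is ever started. The drift in the generation bids only decides between the two, and it may be arbitrarily small.

## VII. Conclusions

With two ESRs, exact forecasts and a long window guarantee neither small uplifts under uniform pricing nor revenue adequacy under TLMP. With one ESR or one-sided bids, both guarantees hold for suitably selected multipliers, and we have determined the worst-case LOC rates.

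The lower bounds are worst-case constructions whose demand patterns depend on $W$. They do not measure how often the effect occurs in practice. The upper bounds do not cover ramping limits, networks or forecast errors.

## Appendix

### A. Optimality conditions

Put $\phi_{t+W}=0$. A feasible plan for (2) is optimal if and only if some $(\lambda,\phi)$ satisfies, for all $\tau\in\mathscr H_t$:

- **(K1)** $x_\tau$ maximizes $\lambda_\tau p(x)+\phi_\tau\cdot\sigma(x)-c_\tau(x)$ within the power limits.
- **(K2)** $\phi_{i(\tau+1)}>\phi_{i\tau}$ only if $E_{i\tau}=\bar E_i$, and $\phi_{i(\tau+1)}<\phi_{i\tau}$ only if $E_{i\tau}=0$.

Every multiplier satisfies these conditions with every optimal plan. We use this fact to prove uniqueness. By (1), some generator is producing and some generator has spare capacity, so $\lambda_\tau\in[\underline\lambda,\bar\lambda]$.

For a lossless ESR with a constant linear bid, call $\psi_{i\tau}=b_i+\phi_{i\tau}$ its *threshold*. Condition (K1) then reads as follows.

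- It charges at its limit if $\lambda_\tau<\psi_{i\tau}$, and does not charge if $\lambda_\tau>\psi_{i\tau}$.
- It discharges at its limit if $\lambda_\tau>\psi_{i\tau}+s_i$, and does not discharge if $\lambda_\tau<\psi_{i\tau}+s_i$.

By (K2), the threshold can rise only when the ESR is full and fall only when it is empty. It equals $b_i$ just after the window.

### B. Proof of Theorem 1

Both ESRs have energy capacity and power limits $1$. ESR $A$ bids $(0,1)$ and starts empty. ESR $B$ bids $(3,4)$ and starts full. Both generators have capacity $4$. The base generator bids a strictly decreasing $\ell_t\in(0,1)$. The peaker bids a strictly increasing $h_t\in(3,4)$.

Demand is $3$ in a *valley*, $5$ in a *peak* and $4$ in a *neutral* interval. It has period $W-1$. A period consists of valley–peak pairs, followed by one neutral interval if $W-1$ is odd. Every window thus begins and ends with the same type of interval.

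Suppose $A$ is empty and $B$ is full before interval $t$. Give both the threshold $\theta\in(0,3)$ throughout the window. Unless stated otherwise, use the prices $\theta$ in valleys, $\theta+1$ in peaks and $\theta+\frac12$ in neutral intervals.

- *Interval $t$ is a valley.* Take $\theta\in(\ell_{t+1},\ell_t)$ and $\lambda_t=\ell_t$. Let $B$ discharge in every peak and recharge in the following valley.
- *Interval $t$ is a peak.* Take $\theta+1\in(h_t,h_{t+1})$ and $\lambda_t=h_t$. Let $A$ charge in every valley and discharge in the following peak.
- *Interval $t$ is neutral.* Take $\theta=\frac32$ and use the same plan for $A$.

In each plan, generation after $t$ equals $4$ and the price lies between the two generation bids. At the end $A$ is empty and $B$ is full. Hence (K1) and (K2) hold. In every case $\theta<\lambda_t<\theta+1$, so every optimal plan leaves both ESRs idle in interval $t$. By induction they never move.

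Cycling $A$ in a valley–peak pair saves $h_{t+1}-\ell_t-1>1$, and $\mathscr H$ contains at least $\lfloor T/3\rfloor$ pairs. Together with (4), this proves the bound.

Now remove $B$. Let $A$ charge in every valley and discharge in every peak, with $\theta=\frac32$ and the default prices. If the window ends in a valley $\tau$, leave $A$ idle there, with threshold $0$ and price $\ell_\tau$. Conditions (K1) and (K2) hold, and they force generation $4$ in the binding interval. So $A$ performs every cycle. An unfinished cycle at $T$ costs less than $1$. ∎

### C. Proof of Theorem 2

Since $(a_A-b_B)+(a_B-b_A)=s_A+s_B\ge2s$, we can label the ESRs so that $a_A\ge b_B+s$. Their parameters are:

| ESR | Capacity | Charging limit | Discharging limit | Initial SOC |
|---|---|---|---|---|
| $A$ | 2 | 2 | 1 | 0 |
| $B$ | 3 | 1 | 2 | 1 |

Choose a strictly decreasing $\alpha_t\in(b_B,b_B+\frac s4)$ and a strictly increasing $\beta_t\in(b_B+\frac{3s}4,b_B+s)$. Two generators of capacity $7$ bid $\ell_t=\alpha_t-s_A$ and $h_t=\beta_t+s_B$.

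A *block* consists of a valley (demand $4$), one to three neutral intervals (demand $7$), and a peak (demand $10$). Arrange blocks with period $W-1$, so that each window begins and ends with the same type of interval.

For a parameter $\theta\in(b_B,a_A)$, the default thresholds are $\psi_A=\theta-s_A$ and $\psi_B=\theta$. The default prices are $\theta-s_A$ in valleys, $\theta$ in neutral intervals and $\theta+s_B$ in peaks. Under (K1):

- in a valley, $B$ charges $1$ and $A$ may charge any amount;
- in a neutral interval, $A$ may transfer energy to $B$;
- in a peak, $A$ discharges $1$ and $B$ may discharge any amount.

Generation in interval $\tau$ is exactly $7$ whenever $\alpha_\tau<\theta<\beta_\tau$.

We show by induction that the realized SOC pair goes from $(0,1)$ to $(1,2)$ in each valley, stays there in neutral intervals, and returns in each peak.

*Interval $t$ is a valley.* Take $\theta=\alpha_t$. Plan $(0,1)\to(1,2)\to(0,0)$ in the first block, with no transfer. In later complete blocks plan $(0,0)\to(2,1)\to(1,2)\to(0,0)$.

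In the final valley $\tau$, use the price $\ell_\tau$ and lower $\psi_B$ to $\max(b_B,\ell_\tau)<\theta$. There $A$ charges $2$. ESR $B$ charges $1$ if $b_B\ge\ell_\tau$, and otherwise stays empty. Since $A$ ends full, its threshold may rise to $b_A$. Thus (K1) and (K2) hold.

In any optimal plan, $B$ is empty before $\tau$, because its threshold falls strictly. Also $A$ ends full and charges $2$ in $\tau$, so it too is empty before $\tau$. Generation is $7$ strictly between $t$ and $\tau$, so the total SOC after $t$ is $3$. As $B$ must charge $1$ in $t$, the SOC after $t$ is $(1,2)$.

*Interval $t$ is neutral.* Take $\theta=\alpha_t$ and continue the preceding plan from $(1,2)$, treating the last valley $\tau$ as above. Make two changes.

First, raise $\psi_A$ by $s/2$ through the first peak, after which $A$ is empty. Price the initial neutral intervals at $\theta+s/4$. This forces both ESRs to be idle in $t$.

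Second, keep both idle after $\tau$, at the price $\max(\psi_A,\psi_B)$. This satisfies (K1), because $\psi_B<\theta=\psi_A+s_A$ and $\psi_A-\psi_B\le\theta-\alpha_\tau<s_B$.

*Interval $t$ is a peak.* Take $\theta=\beta_t$ and plan $(1,2)\to(0,1)$ in $t$. In later blocks other than the last, plan
$$(0,1)\to(2,2)\to(1,3)\to(0,1). \tag{5}$$
In the last block, stay at $(2,2)$ until the final peak $\tau$. There use the price $h_\tau$ and raise $\psi_A$ to $\min(b_A,h_\tau-s_A)>\theta-s_A$. ESR $B$ discharges $2$ and ends empty. ESR $A$ discharges $1$ if $a_A\le h_\tau$, and otherwise stays full. Again (K1) and (K2) hold.

In any optimal plan, $A$ is full before $\tau$, while $B$ discharges $2$ in $\tau$ and ends empty. The total SOC is therefore $4$ before $\tau$, and hence $1$ after $t$. As $A$ must discharge $1$ in $t$, the SOC after $t$ is $(0,1)$. This completes the induction.

Consider a block with valley $t$ and peak $t'$. Replacing its realized dispatch by (5) saves $h_{t'}-\ell_t-s_A-s_B=\beta_{t'}-\alpha_t>s/2$. There are at least $\lfloor T/5\rfloor$ complete blocks, so (4) gives the bound. ∎

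### D. Proof of Theorem 3

The ESRs are:

| ESR | Capacity | Charging limit | Discharging limit | Bid $(b,a)$ | Initial SOC |
|---|---|---|---|---|---|
| $A$ | 2 | 1 | 2 | $(0,5)$ | 1 |
| $B$ | 1 | 1 | 1 | $(5,9)$ | 0 |

A block now consists of a *low* interval, zero to two *neutral* intervals, a *medium* interval and a *peak*. Arrange these types with period $W-2$. A window starting at $t$ then ends with the type of interval $t+1$, one period later.

All generators have capacity $8$. For each block $k$ there are two generators, with constant bids $\ell_k\in(0,1)$ and $m_k\in(3,4)$. Here $\ell_k$ decreases strictly in $k$ and $m_k$ increases strictly. Two further generators bid $4$ and $10$.

In the low, neutral and medium intervals of block $k$, demand is $4$ plus the total capacity offered strictly below $\ell_k$, $4$ and $m_k$, respectively. These three bids are then the prices, whatever the ESRs do. In a peak, demand is $2$ plus the capacity offered below $10$. A peak price in $(4,10)$ therefore forces a net discharge of $2$.

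We claim that every block has the realized path
$$(1,0)\xrightarrow{\text{low}}(1,1)\xrightarrow{\text{medium}}(2,1)\xrightarrow{\text{peak}}(1,0). \tag{6}$$
Use thresholds $\psi_A=\theta\in(0,4)$ and $\psi_B=1$, and the peak price $\theta+5$. Then $B$ must charge in low intervals, discharge in peaks and otherwise rest. ESR $A$ discharges only in peaks.

*Interval $t$ is low or neutral, in block $k$.* The window ends after a low interval and before the following peak. Take $\theta\in(\ell_{k+1},\ell_k)$. ESR $A$ does not charge in block $k$. It charges in the low interval of each later complete block, and discharges $1$ in every peak. After the last peak it is empty, and we lower $\psi_A$ to $0$. ESR $B$ ends full.

*Interval $t$ is medium, in block $k$.* The window ends in a peak. Take $\theta\in(m_k,m_{k+1})$. ESR $A$ charges in $t$ and in every later low interval. It discharges $1$ in each peak except the last, where it discharges $2$ and becomes empty. Just before that peak $B$ is full, and we raise $\psi_B$ to $5$. Since $\theta+5\in(8,9)$, $B$ then rests.

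*Interval $t$ is the peak of block $k$.* Each ESR discharges $1$. Continue as in the first case for block $k+1$, with $\theta\in(\ell_{k+2},\ell_{k+1})$. The window ends in a low interval, with $A$ empty and $B$ full.

In each case (K1) and (K2) hold. Condition (K1) and power balance determine the action in $t$. This proves (6).

Moving $A$'s purchase from the medium to the low interval saves $m_k-\ell_k>2$ per block. With (4), this proves part 1.

For part 2, take any multiplier of the window starting at the peak $t$ of block $k$. In the plan above, $A$'s discharge in $t$ and its SOC after $t$ are both strictly inside their limits. So $\lambda_t=\psi_{At}+5=\psi_{A(t+1)}+5$. Since $A$ does not charge in $t+1$, we have $\psi_{A(t+1)}\le\ell_{k+1}<\ell_k$. The joint profit of the ESRs in block $k$ under R-LMP is therefore
$$(\lambda_t-5-m_k)+(\lambda_t-4-\ell_k)<1+\ell_k-m_k<-1 .$$
An incomplete final block contributes at most $5$.

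Settling everyone at R-LMP leaves the operator with zero surplus. Covering the ESRs' bid-in costs thus creates a deficit of at least $\lfloor T/5\rfloor-5$. By (K1), R-TLMP covers these costs in every interval. ∎

### E. Proof of Theorem 4

Set $\phi^t_\tau=0$ for $\tau\ge t+W$. For $t\ge2$ and $\tau\in\mathscr H_t$, let $\delta^t_\tau=\phi^t_\tau-\phi^{t-1}_\tau$.

**Lemma 1.** *Under the hypotheses of Theorem 4, multipliers can be selected window by window so that:*

*(a) $-\Phi_i^-\le\phi^t_{i\tau}\le\Phi_i^+$;*

*(b) for fixed $i$ and $\tau$, as $t$ increases, $\phi^t_{i\tau}$ never changes sign and its absolute value never decreases;*

*(c) for lossless ESRs, $\|\delta_t^t\|_\infty\le\|\delta_\tau^t\|_\infty$ for all $\tau\in\mathscr H_t$.*

*Proof.* **Step 1: clipping.** Take any multiplier and clip $\phi_{i\tau}$ to $[-\Phi_i^-,\Phi_i^+]$. Clipping is monotone and fixes zero, so it preserves (K2).

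Consider a maximal run of intervals with $\phi_{i\tau}>\Phi_i^+$. ESR $i$ does not discharge during the run, and by (K2) it is empty at the end. So it does not charge during the run either. Resting remains optimal when $\phi_{i\tau}$ is lowered to $\Phi_i^+$. Runs below $-\Phi_i^-$ are symmetric. Hence (K1) is preserved, and we obtain (a).

**Step 2: comparing windows.** Let $t\ge2$ and $u=t+W-1$. Let $y$ be the multiplier selected in window $t-1$, restricted to intervals from $t$ on. Let $z$ be a clipped multiplier of window $t$. For $t\le k\le u+1$, define
$$D_k(\lambda,\phi)=\phi_t\cdot E^*_{t-1}+\sum_{\tau=t}^{k-1}\Big[Q_\tau(\lambda_\tau,\phi_\tau)+\sum_i\bar E_i(\phi_{i(\tau+1)}-\phi_{i\tau})^+\Big],$$
where $Q_\tau(\lambda,\phi)=\max_x[\lambda(p(x)-d_\tau)+\phi\cdot\sigma(x)-c_\tau(x)]$.

For a fixed *boundary value* $\phi_k$, minimizing $D_k$ is the dual of dispatch on $[t,k-1]$ with terminal reward $\phi_k\cdot E_{k-1}$. By (K1) and (K2), for $k\le u$ both $y$ and $z$ minimize $D_k$ for their own boundary values. The part of $z$ before $k$ may be replaced by any other minimizer with the same boundary value, and the result is still a multiplier.

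Each term of $D_k$ is a convex function of one variable, or of $v-\kappa v'$ for two variables $v,v'$ and some $\kappa>0$. So $D_k$ is submodular:
$$D_k(y\vee z)+D_k(y\wedge z)\le D_k(y)+D_k(z). \tag{7}$$

By hypothesis and (a), the SOC price vector of $z$ at $u$ is either nonnegative or nonpositive. We treat the nonnegative case. The other follows by reversing the order and exchanging "full" with "empty."

The boundary value of $y$ at $u$ is zero. Hence $y\wedge z$ has the boundary value of $y$, and $y\vee z$ has that of $z$. By (7) with $k=u$, we may replace $z$ by $y\vee z$ before $u$. Now $z\ge y$. If $y$ has no negative SOC price, (b) holds for this update.

If $M=1$ and $y$ has a negative SOC price, let $k-1$ be the last interval in which it does. The old plan is full at $k-1$, so it still satisfies (K2) when the boundary value $\phi_k$ is raised to that of $z$. We may therefore replace $z$ by $y$ before $k$. Now only nonnegative SOC prices change, and they rise. This proves (b) for $M=1$.

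For one-sided bids, use the nonnegative case when all $\Phi_i^-=0$ and the nonpositive case when all $\Phi_i^+=0$. Then $y$ has no SOC price of the opposite sign, and (b) follows.

**Step 3: attenuation.** Let the ESRs be lossless, and put $\delta=z-y\ge0$. Choose $k\in[t,u]$ minimizing the largest SOC-price component of $\delta$ in interval $k$, and call this minimum $\rho$. Every $\kappa$ above now equals one, and therefore
$$D_k\big(y+\min(\delta,\rho)\big)+D_k\big(y+(\delta-\rho)^+\big)\le D_k(y)+D_k(z).$$
To see this, consider the argument of any one convex term. Its two increments on the left have the same sign, and they sum to its increment from $y$ to $z$.

The two points on the left have the boundary values of $z$ and $y$, respectively. So we may replace $z$ by $y+\min(\delta,\rho)$ before $k$. This preserves (a) and (b), and gives (c). ∎

*Proof of part 1.* Fix an ESR and drop its index. Let
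$$U(\phi,E)=\phi^+E+(-\phi)^+(\bar E-E),$$
which lies in $[0,\bar E\Phi]$ for the selected prices. The operator's surplus under R-TLMP is the sum over ESRs of
$$\sum_{t=1}^T\phi_t^t(E^*_{t-1}-E_t^*)=\sum_{t=1}^T\big[U(\phi^t_t,E^*_{t-1})-U(\phi_t^t,E_t^*)\big].$$
By (K2) and then Lemma 1(b),
$$U(\phi_t^t,E_t^*)\le U(\phi^t_{t+1},E_t^*)\le U(\phi^{t+1}_{t+1},E_t^*).$$
The sum is therefore at least $-U(\phi_T^T,E_T^*)\ge-\bar E\Phi$. ∎

**Lemma 2.** *Use the multipliers of Lemma 1. Partition $\mathscr H$ into segments of at most $W$ consecutive intervals. On each segment $[r,q]$, let $\pi_\tau=\lambda_\tau^r$. Then*
$$\mathrm{LOC}(\pi)\le S+\sum_{[r,q]:\,q<T}\ \sum_i\bar E_i\,\big|\phi^{q+1}_{i(q+1)}-\phi^r_{i(q+1)}\big|. \tag{8}$$

*Proof.* Let $(x,e)$ satisfy the individual constraints on $[t,q]\subseteq\mathscr H_t$, where $e$ is its SOC path. Add (K1) over these intervals, sum by parts, and apply (K2). This gives
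$$\sum_{\tau=t}^q\big[c_\tau(x^t_\tau)-c_\tau(x_\tau)-\lambda_\tau^t(d_\tau-p(x_\tau))\big]\le\phi^t_{q+1}\cdot(E_q^t-e_q)-\phi_t^t\cdot(E^*_{t-1}-e_{t-1}). \tag{9}$$

Fix a self-schedule $(x,e)$ and a segment $[r,q]$. Put
$$\gamma^t=\phi^t_{q+1},\qquad w^t=E_q^t-e_q,\qquad P_k=\phi^{k+1}_{k+1}\cdot(E_k^*-e_k).$$
Apply (9) with $t=r$ to the self-schedule. For each $t=r+1,\dots,q$, apply it to the previous plan $x^{t-1}$, which is balanced and passes through $E^*_{t-1}$. On adding these inequalities, the advisory costs cancel. The segment's contribution to (3) is therefore at most
$$R=-P_{r-1}+\gamma^r\cdot w^r+\sum_{t=r+1}^q\gamma^t\cdot(w^t-w^{t-1}).$$

If $q<T$, summation by parts gives
$$R=P_q-P_{r-1}-\sum_{t=r}^q(\gamma^{t+1}-\gamma^t)\cdot w^t .$$
Here $|w_i^t|\le\bar E_i$, and $\gamma_i^t$ is monotone in $t$. So the last sum is bounded in absolute value by this segment's term in (8).

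If $q=T$, write instead
$$R=-P_{r-1}+\gamma^r\cdot w^q+\sum_{t=r+1}^q(\gamma^t-\gamma^{t-1})\cdot(E_q^q-E_q^{t-1}).$$
By Lemma 1(a) and (b), this is at most $S-P_{r-1}$. Summing over segments, the $P$ terms telescope, and $P_0=0$. ∎

*Proof of part 2.* For each residue $j$ modulo $W$, start segments at $1$ and at every $r\in[2,T]$ with $r\equiv j$. The average of the $W$ resulting prices is $\bar\pi$. These partitions have $T-1$ non-final segments in total, and each contributes at most $S$ to (8). Convexity of LOC gives the bound. ∎

*Proof of part 3.* Use segments of length one, for which $\pi$ is R-LMP. By (8) and Lemma 1(c),
$$\mathrm{LOC}(\text{R-LMP})\le S+\Big(\sum_i\bar E_i\Big)\frac1W\sum_{t=2}^T\sum_{\tau\in\mathscr H_t}\sum_j|\delta^t_{j\tau}| .$$
For each $j$ and $\tau$, Lemma 1(a) and (b) give $\sum_t|\delta_{j\tau}^t|\le\Phi_j$. There are fewer than $T+W$ values of $\tau$, and $S\le(\sum_i\bar E_i)(\sum_j\Phi_j)$. ∎

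### F. Proof of Theorem 5

*Part 1.* Take $M$ initially empty ESRs, each with capacity and power limits $1$ and bid $(0,1)$. A single generator, with capacity and demand satisfying (1), sets the price. Its bid has period $W+1$: first $\varepsilon$, then $1$ for $W-1$ intervals, then $2-\varepsilon$. The bids are one-sided, and $S=M(1-\varepsilon)$.

A unit discharged at price $\lambda$ earns $\lambda-1$. In every window, the price in the binding interval is positive and exceeds every such earning in that window. Cancelling a purchase in the binding interval, together with any discharge that depends on it, therefore lowers cost strictly. So the ESRs remain empty.

Buying at $\varepsilon$ and selling at $2-\varepsilon$ would save $M(1-2\varepsilon)\ge(1-2\varepsilon)S$ per period. Now apply (4).

*Part 2.* Let $\eta=1/M$ and $m=\min\{M-1,\lfloor W/2\rfloor\}$. Two generators of capacity $10$ bid $10$ and $12$. Demand is always $10-\eta/2$. All ESRs start empty.

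One large ESR has capacity and power limits $1$ and bids $(9,10)$. The other $M-1$ have capacity and power limits $\eta$, and normally bid $(0,13)$. For $j\le m$, small ESR $j$ has two exceptions:

- its charging bid is $9$ when $t\equiv2j\pmod{2W}$;
- its discharging offer is $6$ when $t\equiv2j+W-1\pmod{2W}$.

The bids are one-sided, $\sum_i\bar E_i\le2$, and all $\Phi_i\le6$.

In window $t$, set every advisory price to $10$. Set the binding price to $12$ if $t\equiv2j\pmod{2W}$ for some $j\le m$, and to $10$ otherwise.

At these prices, each ESR has a unique best schedule. The large ESR rests. Small ESR $j$ gains from buying only at its special charging time, and only if the window includes its following special discharging time. This happens exactly when the charging time is the binding interval. It then buys $\eta$ and holds the energy until that discharging time.

These schedules clear the market at the stated prices, with the marginal generator strictly inside its limits. By induction on $t$, they give the unique dispatch and the unique R-LMP.

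Thus R-LMP equals $12$ at times $2,4,\dots,2m$ of each period, and $10$ otherwise. The large ESR is never dispatched. By self-scheduling it could earn $12-10-1=1$ at each of these $m$ times, so its LOC alone is at least $m\lfloor T/(2W)\rfloor$. ∎
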